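# An Approximate Augmented Lagrangian Method for Symmetric Nonnegative Matrix Factorization That Converges Linearly on Generic Nonnegative Data with Any Prescribed Diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liang proved that the limit points of an approximate augmented Lagrangian method for symmetric nonnegative matrix factorization (SymNMF) are stationary if the iterates are bounded. We show that the iterates and multipliers are always bounded. We then prove a global Lipschitz error bound for nonnegative data with any prescribed diagonal, provided the off-diagonal entries avoid an algebraic hypersurface. This covers the Gaussian kernel matrices of almost every point set at all but finitely many bandwidths. With a warm-started inner solver and a relative stopping rule, the whole sequence converges for every symmetric matrix. On the data above, and with a positive ratio in the penalty test, the penalty is eventually constant and the outer iterates converge R-linearly. One further penalty test makes the rate R-linear in the total number of inner steps. Examples show that exact subproblem solutions can prevent convergence, and that prescribing one more entry can destroy the error bound.

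**Keywords:** Symmetric nonnegative matrix factorization; Augmented Lagrangian method; Error bound; Linear convergence; Gaussian kernel

## 1 Introduction

Graph clustering starts from a symmetric matrix $A\in\mathbb R^{n\times n}$, $n\ge2$, of pairwise similarities. SymNMF [11] extracts $r$ clusters from it by solving

$$\min_{X\in\mathbb R^{n\times r},\ X\ge0} f(X)\triangleq\tfrac12\|A-XX^\top\|^2. \tag{1}$$

The similarity of a point to itself is usually fixed at $0$ or $1$. The other entries often come from a Gaussian kernel, possibly followed by degree normalization [17]. Such matrices form a null set, so a theorem about almost every symmetric matrix says nothing about them.

Many methods for (1) use two copies of the factor, as in

$$\min_{X,\ Y\ge0}\ \tfrac12\|A-XY^\top\|^2\quad\text{s.t. } X-Y=0. \tag{2}$$

Lu, Hong and Wang [14] add bounds on the rows and obtain subsequential convergence. Li et al. [12] penalize $X-Y$ and prove convergence of the whole sequence, at least sublinearly, when the penalty is large enough. Yang et al. [20] treat a more general model, with rates expressed through its Kurdyka–Łojasiewicz (KL) exponent. Liang [13] adapts the scheme of Lu and Zhang [15] to (2). The main result on this approximate augmented Lagrangian method (AALM), [13, Theorem 2], states that every limit point is stationary *if the iterates are bounded*.

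Linear rates for nonconvex augmented Lagrangian (AL) methods are known under second-order sufficiency [2, 7] or an assumed error bound [21]. Second-order sufficiency fails for (1) whenever a stationary factor can be moved by rotations within the orthant. Josz and Ouyang [10] compute KL exponents at global minimizers of factorizations without sign constraints. Hu and Ye [9] prove linear convergence for least squares problems over smooth varieties with generic data.

We strengthen [13, Theorem 2] in three ways.

1. The boundedness assumption can be deleted for every symmetric $A$, with no change to the algorithm (Theorem 5).
2. For **every** prescribed diagonal, a nonnegative $A$ with generic off-diagonal entries satisfies a global error bound (Theorem 6). This includes the Gaussian kernel matrices of almost every point set at all but finitely many bandwidths (Corollary 10). Stationary points need not be isolated or strictly complementary.
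3. With the inner updates of [13], a warm start and a relative stopping rule, the whole sequence converges for every symmetric $A$. For the data in item 2 and a positive test ratio $\tau$, the penalty stays bounded and the outer rate is linear. With one extra penalty test, accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ inner steps in total (Theorem 12).

The main new step is Lemma 7. Varying the off-diagonal entries gives transversality in all but $n$ directions. Row scalings supply the missing directions unless a fitted diagonal entry equals half of the prescribed one. If that coincidence persisted, the logarithm would be a semialgebraic function.

Our notation is as follows: 1) $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_\infty$ the largest absolute entry; 2) $\mathcal S^n$ is the space of symmetric matrices, and $\mathcal A_d$ is its affine subspace with diagonal $d$; 3) $\Pi_+$ is the projection onto the nonnegative orthant, whose normal cone at $Y$ is $\mathcal N(Y)$; 4) $\operatorname{grad}f(Y)$ is the shortest element of $\nabla f(Y)+\mathcal N(Y)$, where $\nabla f(Y)=2(YY^\top-A)Y$; 5) $e(Y)=\|\min(Y,\nabla f(Y))\|$ with the entrywise minimum, so $e(Y)\le\|\operatorname{grad}f(Y)\|$; 6) $\Omega=\{Y\ge0: e(Y)=0\}$ is the stationary set; 7) for an index set $S$, $E_S$ is the space of $n\times r$ matrices vanishing outside $S$, and $V_S$ is the projection of $V$ onto $E_S$; 8) $C$ and $c$ are positive constants that may change from line to line. They may depend on the data, the parameters and the run, but not on iteration indices.

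Section 2 analyzes AALM with an arbitrary inner solver and proves the error bound. Section 3 treats proximal alternating minimization (PAM) as the inner solver. Section 4 gives two examples that delimit the results, and Section 5 concludes.

## 2 The Approximate Augmented Lagrangian Method

### 2.1 Algorithm

Write $U=(X,Y)$ and $D=X-Y$. For $Y\ge0$, define

$$L_\rho(U;\Lambda)=\tfrac12\|A-XY^\top\|^2+\langle\Lambda,D\rangle+\tfrac\rho2\|D\|^2.$$

The subgradients of the AL subproblem are the pairs

$$\xi_X=(XY^\top-A)Y+\Lambda+\rho D,\qquad \xi_Y=(YX^\top-A)X-\Lambda-\rho D+W, \tag{3}$$

with $W\in\mathcal N(Y)$. The *residual* $g=g_\rho(U;\Lambda)$ is the least norm of such a pair.

**Algorithm 1** (AALM [13])

**Require:** $\epsilon_k\downarrow0$, $\tau\in[0,1)$, $\mu>1$, $\nu>0$, $\rho_0>0$, $U^0\ge0$, $\Lambda^0$, and $\Upsilon\ge\max\{f(X^{\rm feas}),L_{\rho_0}(U^0;\Lambda^0)\}$ for some $X^{\rm feas}\ge0$. For $k=1,2,\dots$:

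- **Step 1.** Find $U^k$ with $Y^k\ge0$ and $L_{\rho_{k-1}}(U^k;\Lambda^{k-1})\le\Upsilon$ at which this subproblem has a subgradient with $\|\xi^k\|_\infty<\epsilon_{k-1}$.
- **Step 2.** Set $\Lambda^k=\Lambda^{k-1}+\rho_{k-1}D^k$.
- **Step 3.** Keep $\rho_k=\rho_{k-1}$ if
$$\|D^k\|_\infty\le\tau\|D^{k-1}\|_\infty. \tag{4}$$
Otherwise *raise* the penalty to $\rho_k=\max\{\mu\rho_{k-1},\|\Lambda^k\|_\infty^{1+\nu}\}$.

**Remark 1** (i) The tolerance refers to the unscaled function, as in the proof of [13, Theorem 2].

(ii) As in [12], we use
$$\|U\|^2=\|D\|^2+2\operatorname{tr}(XY^\top)\le\|D\|^2+2\sqrt n\,\|XY^\top\|. \tag{5}$$
It shows that each subproblem is coercive. A global minimizer therefore exists, and it meets the requirements of Step 1.

(iii) We put $g^k=g_{\rho_{k-1}}(U^k;\Lambda^{k-1})$ and $\eta_k=\sqrt{\rho_{k-1}}\,\|D^k\|$.

### 2.2 Convergence

A triple $(X,Y,\Lambda)$ satisfies the Karush–Kuhn–Tucker (KKT) conditions of (2) exactly when $X=Y\in\Omega$ and $\Lambda=-\frac12\nabla f(X)$.

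We first record some facts that hold for every $A\in\mathcal S^n$. If $m=Y_{ij}$ is the largest entry of $Y\ge0$, then $\nabla f(Y)_{ij}\ge2m(m^2-n\|A\|_\infty)$. Hence

$$e(Y)\ge\|Y\|_\infty\quad\text{whenever }\|Y\|_\infty^2\ge n\|A\|_\infty+1. \tag{6}$$

Thus $\Omega$, which contains $0$, is compact. A stationary point with support $S$ is a critical point of the polynomial $f|_{E_S}$. Polynomials have finitely many critical values, so $f(\Omega)$ is finite.

The Łojasiewicz inequality states that a polynomial $h$ satisfies $|h(y)-h(x)|\le C\|\nabla h(y)\|^\alpha$ for $y$ near $x$, with some $\alpha\in(1,2]$. Apply it to each $f|_{E_S}$ and cover $\Omega$ by finitely many neighborhoods. Since $e$ is continuous and positive off $\Omega$, there is $\alpha\in(1,2]$ such that, on bounded subsets of the orthant,

$$\operatorname{dist}(f(Y),f(\Omega))\le C\|\operatorname{grad}f(Y)\|^\alpha. \tag{7}$$

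**Definition 2** *For the given $r$, the matrix $A$ is regular if:*

- *(R1) $\operatorname{dist}(Y,\Omega)\le C\,e(Y)$ for all $Y\ge0$;*
- *(R2) inequality (7) holds with $\alpha=2$;*
- *(R3) whenever $X_1,X_2\in\Omega$ and $f(X_1)=f(X_2)$, the matrices $X_1X_1^\top$ and $X_2X_2^\top$ agree off the diagonal.*

Property (R1) is a global form of the Luo–Tseng error bound [16]. Rescaling $Y$ shows that positive multiples of a regular matrix are regular.

**Lemma 3** *For $U$ in a bounded set with $Y\ge0$, all $\rho\ge\rho_0$ and all $\Lambda$,*

$$\|\operatorname{grad}f(Y)\|\le C(g+\|D\|),\qquad |L_\rho(U;\Lambda)-f(Y)|\le g\|D\|+C\rho\|D\|^2, \tag{8}$$

$$\|\Lambda+\rho D-(A-XY^\top)Y\|\le g. \tag{9}$$

**Proof.** By (3), $\xi_X+\xi_Y=\nabla f(Y)+W+O(\|D\|)$, which gives the first estimate. The function $L_\rho(\cdot,Y;\Lambda)$ is quadratic, has Hessian of norm at most $C\rho$, and equals $f(Y)$ at $Y$. Expanding it at $X$ gives the second estimate. Inequality (9) is $\|\xi_X\|\le g$. ■

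**Lemma 4** *Consider a sequence with $Y^k\ge0$ and $g^k\le\bar\epsilon$ whose multipliers follow Step 2. Suppose that at each $k$ the penalty is either raised as in Step 3, or kept with (4) satisfied. Then $\{(U^k,\Lambda^k)\}$ is bounded, $\rho_k\le C\rho_{k-1}$, and $\sum_k\eta_k^s<\infty$ for every $s>0$.*

**Proof.** Let $\xi$ be the shortest subgradient at $U^k$, and put $P=X^k(Y^k)^\top$. Since $\langle W,Y^k\rangle=0$, equation (3) gives

$$\langle\xi,U^k\rangle=2\langle P-A,P\rangle+\langle\Lambda^k,D^k\rangle.$$

We have $2\langle P-A,P\rangle\ge\|P\|^2-\|A\|^2$ and, by Step 2,

$$\langle\Lambda^k,D^k\rangle=\frac{\|\Lambda^k\|^2-\|\Lambda^{k-1}\|^2}{2\rho_{k-1}}+\frac{\rho_{k-1}}2\|D^k\|^2.$$

Define $h(U)=\|XY^\top\|^2+\frac{\rho_0}2\|D\|^2-\bar\epsilon\|U\|-\|A\|^2$, which is coercive by (5). Then

$$h(U^k)\le\frac{\|\Lambda^{k-1}\|^2-\|\Lambda^k\|^2}{2\rho_{k-1}}. \tag{10}$$

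If $\|\Lambda^k\|\ge\|\Lambda^{k-1}\|$, then $U^k$ lies in the compact set $\{h\le0\}$, and (9) bounds $\|\Lambda^k\|$ by a constant $b_0$. By induction, $\|\Lambda^k\|\le b\triangleq\max\{b_0,\|\Lambda^0\|\}$ for all $k$. Now (10) gives $h(U^k)\le b^2/(2\rho_0)$, so $\{U^k\}$ is bounded. It also follows that $\rho_k\le C\rho_{k-1}$ and $\eta_k\le2b/\sqrt{\rho_{k-1}}$.

Let $k_i$ be the index of the $i$-th raise. Then $\eta_{k_i}\le C\mu^{-i/2}$. From $k_i$ until just before the next raise, if there is one, (4) gives $\eta_k\le C\tau^{k-k_i}\mu^{-i/2}$. Before the first raise, $\eta_k\le C\tau^k$. Summing the $s$-th powers finishes the proof. ■

**Theorem 5** *Let $A\in\mathcal S^n$, and consider any run of Algorithm 1.*

*(i) The sequence $\{(X^k,Y^k,\Lambda^k)\}$ is bounded, $D^k\to0$, and every limit point is a KKT triple of (2). In particular, every limit point of $\{X^k\}$ is stationary for (1).*

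*(ii) If $A$ is regular, then $\operatorname{dist}(Y^k,\Omega)\le C(\epsilon_{k-1}+\|D^k\|)$.*

*(iii) Suppose that $A$ is regular and $L_{\rho_k}(U^{k+1};\Lambda^k)\le L_{\rho_k}(U^k;\Lambda^k)$ for large $k$. Then the off-diagonal part of $X^k(Y^k)^\top$ converges, with error $O(\epsilon_{k-1}+\|D^k\|)$.*

**Proof.** Since $g^k\le\sqrt{2nr}\,\epsilon_{k-1}$, Lemma 4 gives boundedness and $\eta_k\to0$. By (8), $e(Y^k)\le C(\epsilon_{k-1}+\|D^k\|)\to0$. Together with (9) this proves (i), and together with (R1) it proves (ii).

For (iii), let $\bar Y^k\in\Omega$ be nearest to $Y^k$. The multipliers are bounded and $\eta_k\to0$, so the hypothesis yields $f(\bar Y^{k+1})\le f(\bar Y^k)+o(1)$. As $f(\Omega)$ is finite, $f(\bar Y^k)$ is eventually constant. By (R3), so is the off-diagonal part of $\bar Y^k(\bar Y^k)^\top$. Now apply (ii). ■

### 2.3 Regularity with a Prescribed Diagonal

**Theorem 6** *For every $n\ge2$, $r\ge1$ and $d\in\mathbb R^n$, there is a nonzero polynomial $\pi_d$ in the entries above the diagonal with the following property. If $A\in\mathcal A_d$ and $\pi_d(A)\ne0$, and if either $A\ge0$ or all $d_i\ne0$, then $A$ is regular.*

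Semialgebraic genericity arguments are developed in [6], and rank stratification is familiar from semidefinite programming [1]. We use these standard facts [3, 5]:

- (S1) In a nonempty semialgebraic set $\Sigma$, the points near which $\Sigma$ is a $C^1$ manifold of dimension $\dim\Sigma$ form a semialgebraic set. Its complement in $\Sigma$ has smaller dimension.
- (S2) A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- (S3) If the image of a semialgebraic map into an affine space has nonempty interior, then the map has a $C^2$ semialgebraic right inverse on some nonempty open set.

For index sets $S\subseteq T$ and $R\in\mathcal S^n$, let

$$K_{S,T}(R)=\{V\in E_S:(RV)_T=0\}.$$

For a positive diagonal matrix $\Delta$, we have $K_{S,T}(\Delta^{-1}R\Delta^{-1})=\Delta K_{S,T}(R)$. Partition $\mathcal S^n$ according to the dimensions of all the spaces $K_{S,T}(R)$, and apply (S1) repeatedly to each part. This gives finitely many semialgebraic $C^1$ manifolds $M$ on which all these dimensions are constant. Each $M$ is invariant under $R\mapsto\Delta^{-1}R\Delta^{-1}$, because the construction in (S1) commutes with linear isomorphisms.

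Each of the finitely many sets

$$B=B_{M,S,T}=\{(R,X):R\in M,\ X\in K_{S,T}(R)\}$$

is a $C^1$ vector bundle over $M$. Let $\mathcal T$ be the tangent space of $M$ at $R$. Differentiating the defining equations and comparing dimensions shows that the tangent space of $B$ at $(R,X)$ is

$$\{(H,V)\in\mathcal T\times E_S:(HX+RV)_T=0\}, \tag{11}$$

and it projects onto $\mathcal T$. Define $\Phi:B\to\mathcal S^n$ by $\Phi(R,X)=XX^\top-R$. Then

$$d\Phi(H,V)=J(V)-H,\qquad J(V)\triangleq XV^\top+VX^\top.$$

We call $X\in\Omega$ *transversal* if, with $R=XX^\top-A$, the map $d\Phi$ is onto $\mathcal S^n$ at $(R,X)$ for every $B$ containing $(R,X)$.

**Lemma 7** *Fix $d$. For all $A\in\mathcal A_d$ outside a semialgebraic set with empty interior in $\mathcal A_d$, property (R3) holds, and every $X\in\Omega$ satisfying*

$$\big((XX^\top)_{ii},\,d_i\big)\ne(0,0)\quad\text{for all } i \tag{12}$$

*is transversal.*

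**Proof.** Consider a $C^2$ semialgebraic map $A\mapsto(R,X)\in B$ with $\Phi(R,X)=A$, defined on an open subset of $\mathcal A_d$. Put $Z=XX^\top$ and $v(A)=\frac12\|R\|^2$. Both $X$ and its derivatives lie in $E_S$, while $(RX)_S=0$. Therefore

$$\frac{\partial v}{\partial A_{ij}}=-2R_{ij}\quad(i\ne j),\qquad (RZ)_{ii}=0, \tag{13}$$

where $A_{ij}=A_{ji}$ is treated as one variable.

Suppose that (R3) failed on a set with nonempty interior. By (S3), there would be two such maps on a common open set, with the same $v$ and different off-diagonal parts of $R$. This contradicts (13).

Suppose next that the transversality assertion failed on a set with nonempty interior. By (S3), there would be one such map along which (12) holds and $d\Phi$ is never onto. Differentiating $\Phi(R,X)=A$ shows that the range of $d\Phi$ contains every symmetric matrix with zero diagonal.

For any diagonal $\Gamma$, the curve $(e^{-s\Gamma}Re^{-s\Gamma},e^{s\Gamma}X)$ lies in $B$. So the range also contains $\Gamma(Z+R)+(Z+R)\Gamma$, whose diagonal entries are $2\Gamma_{ii}(2Z_{ii}-d_i)$. Since $d\Phi$ is not onto, $2Z_{ii}=d_i$ for some $i$. After shrinking the open set, the same $i$ works throughout it. By (12), $d_i\ne0$.

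Now vary only $a=(A_{ij})_{j\ne i}$. Put $p=(R_{ij})_{j\ne i}$ and $z=p+a=(Z_{ij})_{j\ne i}$. By (13),

$$p=-\tfrac12\nabla v(a),\qquad\langle p,z\rangle=-R_{ii}Z_{ii}=d_i^2/4.$$

The Jacobian $P$ of $p$ is symmetric, so differentiating the second identity gives $P(p+z)=-p$. Along a local solution of $\dot a=p+z$, we thus have $\dot p=-p$ and $\dot z=z$. Hence

$$a(s)=e^sz_0-e^{-s}p_0,\qquad \frac{d}{ds}v(a(s))=-2e^{-2s}\|p_0\|^2-\frac{d_i^2}2.$$

Integrating and putting $t=e^s$, we obtain, for $t$ near $1$,

$$v(tz_0-p_0/t)-t^{-2}\|p_0\|^2=\text{const}-\frac{d_i^2}2\log t.$$

The left side is semialgebraic, and the logarithm is not semialgebraic on any interval. This contradicts $d_i\ne0$. ■

**Lemma 8** *Suppose that $d\Phi$ is onto at $(R,X)\in B_{M,S,T}$. Put $K=K_{S,T}(R)$ and $N=\mathcal T^\perp\subseteq\mathcal S^n$. Then:*

*(a) $VV^\top\in N$ for all $V\in K$;*

*(b) $J(K)=N$;*

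*(c) if $V\in E_S$ and $(J(V)X+RV)_T=0$, then $J(V)=0$ and $V\in K$.*

**Proof.** Let $V_1,V_2\in K$ and $H\in\mathcal T$. By (11) at $(R,V_1)$, there is $V'\in E_S$ with $(HV_1+RV')_T=0$. Since $S\subseteq T$,

$$\langle V_2,HV_1\rangle=-\langle V_2,RV'\rangle=-\langle RV_2,V'\rangle=0.$$

This proves (a) and $J(K)\subseteq N$.

In (11), $H$ determines $V$ up to an element of $K$. So $d\Phi$ induces a linear surjection $\Theta:\mathcal T\to\mathcal S^n/J(K)$. The target has dimension at least $\dim\mathcal S^n-\dim N=\dim\mathcal T$. Hence $J(K)=N$ and $\Theta$ is injective.

For (c), put $H=J(V)$. For $V_2\in K$,

$$\langle H,J(V_2)\rangle=2\langle HX,V_2\rangle=-2\langle V,RV_2\rangle=0.$$

By (b), $H\in\mathcal T$. Thus $(H,V)$ belongs to (11) and $\Theta(H)=0$. It follows that $H=0$, and then $V\in K$. ■

**Lemma 9** *If $X^*\in\Omega$ is transversal, then all $Y\ge0$ near $X^*$ satisfy*

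$$\operatorname{dist}(Y,\Omega)\le C\,e(Y),\qquad|f(Y)-f(X^*)|\le C\|\operatorname{grad}f(Y)\|^2. \tag{14}$$

**Proof.** Put $Z=X^*(X^*)^\top$ and $R=Z-A$. Let $S_0$ be the support of $X^*$ and $T_0$ the zero set of $RX^*$. By complementarity, $S_0\subseteq T_0$. Lemma 8 applies whenever $S_0\subseteq S\subseteq T\subseteq T_0$, always with the same space $N$.

*Step 1: a bound on each coordinate subspace.* For $S_0\subseteq S\subseteq T_0$, let

$$F_S=\{X\in K_{S,S}(R):XX^\top=Z\}.$$

On $F_S$ we have $f=f(X^*)$ and $(\nabla f)_S=0$. By Lemma 8(a,b), the map $X\mapsto XX^\top$ from $K_{S,S}(R)$ to $N$ is a submersion at $X^*$. So $F_S$ is a smooth manifold near $X^*$, with tangent space $K_{S,S}(R)\cap\ker J$ there. Since $\nabla^2f(X^*)[V]=2(J(V)X^*+RV)$, Lemma 8(c) identifies this space with the kernel of the Hessian of $f|_{E_S}$. This is the Morse–Bott property, and the usual argument (cf. [18]) gives

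$$\operatorname{dist}(Y,F_S)\le C\|\nabla f(Y)_S\|\quad\text{for }Y\in E_S\text{ near }X^*. \tag{15}$$

Indeed, otherwise there are $Y_l\to X^*$, with nearest points $Y_l'\in F_S$, such that $\|\nabla f(Y_l)_S\|=o(\|Y_l-Y_l'\|)$. A limit of the unit vectors $(Y_l-Y_l')/\|Y_l-Y_l'\|$ is then normal to $F_S$ at $X^*$ and lies in the Hessian kernel. This is impossible.

*Step 2: function values.* Let $S\supseteq S_0$ be the support of $Y$. If $S\not\subseteq T_0$, then $\|\operatorname{grad}f(Y)\|\ge c$ and there is nothing to prove. Otherwise, Taylor expansion at a nearest point of $F_S$ gives $|f(Y)-f(X^*)|\le C\operatorname{dist}(Y,F_S)^2$. With (15), this proves the second inequality in (14).

*Step 3: restoring the signs.* Write $e=e(Y)$, and now take $S=\{(i,j):Y_{ij}>\nabla f(Y)_{ij}\}$. Near $X^*$ we have $S_0\subseteq S\subseteq T_0$. Moreover,

$$\|Y-Y_S\|\le e,\qquad\|\nabla f(Y)_S\|\le e,\qquad\nabla f(Y)_{ij}\ge-e\ \text{ for all }i,j.$$

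Applying (15) to $Y_S$ gives $\|YY^\top-Z\|\le Ce$. Hence $\|\nabla f(Y)-2RY\|\le Ce$. So $Y$ violates the linear constraints defining

$$Q_S=\{V\in K_{S,S}(R):V\ge0,\ RV\ge0\}$$

by at most $Ce$. Hoffman's theorem [8] bounds the distance to a nonempty polyhedron by a constant times the constraint violation. It provides $Y'\in Q_S$ with $\|Y-Y'\|\le Ce$. In particular, $\|Y'(Y')^\top-Z\|\le Ce$.

*Step 4: restoring the product.* By Lemma 8(b), some subspace $K_1\subseteq K_{S_0,T_0}(R)$ is mapped bijectively onto $N$ by $J$. Since $K_1\subseteq K_{S,S}(R)$, Lemma 8(a) shows that

$$G(Y',V)=(Y'+V)(Y'+V)^\top-Z$$

maps $K_{S,S}(R)\times K_1$ into $N$. Its derivative in $V$ at $(X^*,0)$ is invertible. The implicit function theorem gives $V\in K_1$ with $G(Y',V)=0$ and $\|V\|\le C\|G(Y',0)\|\le Ce$.

Put $X=Y'+V$. On $S_0$, the matrix $X$ is positive because it is close to $X^*$. Elsewhere it equals $Y'\ge0$. Likewise, $RX$ is positive outside $T_0$ and equals $RY'\ge0$ on $T_0$. Finally, $X\in K_{S,S}(R)$ gives complementarity, and $XX^\top=Z$ gives $\nabla f(X)=2RX$. Thus $X\in\Omega$ and $\|Y-X\|\le Ce$. There are finitely many sets $S$, so the constants are uniform. ■

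**Proof of Theorem 6.** By (S2), choose a nonzero $\pi_d$ that vanishes on the exceptional set of Lemma 7 and is divisible by $\prod_{i<j}A_{ij}$. Let $\pi_d(A)\ne0$. Then (R3) holds. We claim that (14) holds near every $X^*\in\Omega$.

If all $d_i\ne0$, this follows from Lemmas 7 and 9. Suppose instead that $A\ge0$, so its off-diagonal entries are positive. A stationary point $X^*\ne0$ has no zero row. Indeed, if row $i$ vanished, row $i$ of $\nabla f(X^*)$ would equal row $i$ of $-2AX^*$ and would have a negative entry. Thus (12) holds, and Lemmas 7 and 9 apply again.

It remains to treat $X^*=0$. Let $m=Y_{ij}$ be the largest entry of a small $Y\ge0$. For $l\ne i$,

$$\nabla f(Y)_{lj}\le-2A_{li}m+Cm^3.$$

So $e(Y)\ge c\|Y\|$. Since $|f(Y)-f(0)|\le C\|Y\|^2$, the claim follows.

Compactness now gives (R2), and (R1) on bounded sets. Inequality (6) and $0\in\Omega$ extend (R1) to the whole orthant. ■

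**Corollary 10** *Fix $m\ge1$ and $d\ge0$. For points $u_1,\dots,u_n\in\mathbb R^m$ and $\kappa>0$, let $G\in\mathcal A_d$ have entries $G_{ij}=\exp(-\kappa\|u_i-u_j\|^2)$ for $i\ne j$. If $(u_1,\dots,u_n)$ avoids a certain finite union of proper quadrics, then $G$ is regular for all but finitely many $\kappa$. For $d=0$, the same holds for the normalized matrix $\widehat G=\Delta^{-1/2}G\Delta^{-1/2}$, where $\Delta$ is the diagonal matrix of row sums of $G$.*

**Proof.** Expanding $\pi_d$ in monomials gives

$$\pi_d(G)=\sum_\gamma c_\gamma\exp\Big(-\kappa\sum_{i<j}\gamma_{ij}\|u_i-u_j\|^2\Big).$$

The quadratic forms $\|u_i-u_j\|^2$ are linearly independent, as their cross terms show. Outside finitely many quadrics, the exponents are therefore distinct. A nonzero real exponential sum has finitely many real zeros, so Theorem 6 proves the first assertion.

For the second, let $\hat\pi$ be a nonzero homogeneous component of $\pi_0$. If $A\in\mathcal A_0$ is nonnegative and $\hat\pi(A)\ne0$, then $\pi_0(tA)\ne0$ for some $t>0$. Hence $A$ is regular.

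The function $G\mapsto\hat\pi(\widehat G)$ is analytic and semialgebraic on the connected set of matrices in $\mathcal A_0$ with positive off-diagonal entries. It is not identically zero. Indeed, if $A$ in this set has Perron eigenpair $(\lambda,w)$, then $G=\operatorname{Diag}(w)A\operatorname{Diag}(w)$ has $\widehat G=A/\lambda$. By (S2), the zeros of this function lie in the zero set of a nonzero polynomial in $G$. Apply the first argument to that polynomial. ■

## 3 PAM Method for AL Subproblems

### 3.1 PAM with a Relative Stopping Rule

We use the updates and step sizes of [13], which are proximal alternating linearized steps in the sense of [4].

**Algorithm 2** (PAM for Step 1 with fixed $k$)

**Require:** $\theta>1$, $\sigma>0$ and $\bar\epsilon>0$, independent of $k$. Put $\rho=\rho_{k-1}$, $L=L_\rho(\cdot\,;\Lambda^{k-1})$, $U_0=U^{k-1}$ and
$$\ell(V)=\rho+\tfrac\theta2\max\{\|V^\top V\|-\rho,\,1\}.$$
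For $j=1,2,\dots$:

1. Set $X_j=X_{j-1}-\nabla_XL(X_{j-1},Y_{j-1})/\ell(Y_{j-1})$.
2. Set $Y_j=\Pi_+[Y_{j-1}-\nabla_YL(X_j,Y_{j-1})/\ell(X_j)]$.
3. Return $U^k=U_j$ if its residual satisfies $g_j\le\min\{\bar\epsilon,\ \sigma\sqrt\rho\,\|D_j\|\}$.

**Remark 11** (i) Relative stopping rules go back to Rockafellar [19]. They are used in [2, 7] under second-order conditions.

(ii) If every inner loop ends, Lemma 4 shows that $g^k\le\sigma\eta_k\to0$ and that the AL values are bounded. The outer iterates are then a run of Algorithm 1 for suitable $\{\epsilon_k\}$ and $\Upsilon$. The theorem below also covers an endless inner loop.

(iii) In the *safeguarded* version of Step 3, the penalty is kept only if (4) holds and

$$\|D^k\|\le g_j\quad\text{for every nonfinal inner step }j\ge1\text{ of loop }k. \tag{16}$$

Otherwise it is raised. Lemma 4 applies to both versions.

### 3.2 Convergence

**Theorem 12** *Perform Step 1 by Algorithm 2, with either version of Step 3. Let $U_{(1)},U_{(2)},\dots$ be all inner iterates in the order computed.*

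*(i) For every $A\in\mathcal S^n$, this sequence has finite length and converges to some $U^*=(X^*,X^*)$ with $X^*\in\Omega$. The multipliers converge to $\Lambda^*=-\frac12\nabla f(X^*)$. If a loop is endless, its multiplier equals $\Lambda^*$.*

*(ii) If $A$ is regular and $\tau>0$, then the penalty is raised only finitely often, and*
$$\|U^k-U^*\|+\|\Lambda^k-\Lambda^*\|\le C\tau^k.$$
*An iterate with $\|X-Y\|+\|\operatorname{grad}f(Y)\|+\operatorname{dist}(Y,\Omega)\le\varepsilon$ occurs within $O(\log^2(1/\varepsilon))$ inner steps.*

*(iii) If $A$ is regular, $\tau>0$ and Step 3 is safeguarded, then $\|U_{(t)}-U^*\|\le Cq^t$ for some $q\in(0,1)$.*

**Proof.** Part (i) adapts the finite-length argument of [4] to values that may cross their limit. Within loop $k$, put

$$s_j=\|U_j-U_{j-1}\|,\qquad\omega_j=g_j+\sqrt\rho\,\|D_j\|,$$

and let $m$ be the final index.

*Step 1: estimates within a loop.* When the fixed block is $V$, the gradient in the other block has Lipschitz constant at most $\rho+\|V^\top V\|$. The block update therefore lowers $L$ by at least its squared length times

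$$\ell(V)-\tfrac12(\rho+\|V^\top V\|)\ge\tfrac12\max\{\theta-1,\ \rho-\|V^\top V\|\}. \tag{17}$$

By Lemma 4, the initial values of the loops are bounded above. Also,

$$L(U)\ge\tfrac12\|A-XY^\top\|^2+\tfrac\rho4\|D\|^2-C.$$

Thus $U_j$, $L(U_j)$ and $\sqrt\rho\,\|D_j\|$ are bounded uniformly in $k$ and $j$. Consequently the right side of (17) is at least $c\rho$. Both $\ell$ and the Lipschitz constant of $\nabla L$ on the relevant bounded set are at most $C\rho$. Using the optimality conditions of the two updates, we obtain

$$L(U_{j-1})-L(U_j)\ge c\rho s_j^2,\qquad g_j\le C\rho s_j. \tag{18}$$

The stopping rule and the bound on $\sqrt\rho\,\|D_j\|$ give

$$0<\omega_j\le Cg_j\quad(1\le j<m),\qquad\eta_k\le\omega_m\le(1+\sigma)\eta_k. \tag{19}$$

By (7), (8) and the boundedness of the values, $\operatorname{dist}(L(U_j),f(\Omega))\le C\omega_j^\alpha$.

*Step 2: convergence of the values.* The AL values decrease within each loop. Between loops they increase by

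$$\tfrac12(\rho_k+\rho_{k-1})\|D^k\|^2\le C\eta_k^2,$$

and these increases are summable. So the values converge to some $v$. We have $\omega\to0$ along the final iterates if all loops end. Otherwise $\omega\to0$ along the endless loop, by (18) and (19). Hence $v\in f(\Omega)$.

Put $a_j=L(U_j)-v$. Discard finitely many steps, so that $|a_j|\le\frac12$ and $v$ is always the nearest point of $f(\Omega)$. Then

$$|a_0|\le C\eta_{k-1}^\alpha,\qquad|a_j|\le Cg_j^\alpha\quad(1\le j<m),\qquad|a_m|\le C\eta_k^\alpha. \tag{20}$$

The remainder of an endless loop is treated as one loop with $m=\infty$ and $a_m=\eta_k=0$. The estimate for $a_0$ is not needed in that case.

*Step 3: finite length.* Let $\beta=1-1/\alpha\in(0,\frac12]$ and $\varphi(a)=\operatorname{sgn}(a)|a|^\beta$. For $1\le j<m$, estimates (18) and (20) give

$$\varphi(a_{j-1})-\varphi(a_j)\ge\int_{a_j}^{a_j+c\rho s_j^2}\beta|u|^{-1/\alpha}\,du\ge\frac{\beta c\rho s_j^2}{(|a_j|+c\rho s_j^2)^{1/\alpha}}\ge c's_j.$$

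The last inequality uses $|a_j|^{1/\alpha}\le C\rho s_j$ and $(c\rho s_j^2)^{1/\alpha}\le(c\rho s_j^2)^{1/2}\le C\rho s_j$. The final step satisfies $s_m\le C(a_{m-1}-a_m)^{1/2}$. Since $a_j$ is nonincreasing in $j$,

$$\sum_{i=j+1}^ms_i\le C(|a_j|^\beta+|a_m|^\beta)\qquad(0\le j<m). \tag{21}$$

A finite loop thus has length at most $C(\eta_{k-1}^{\alpha-1}+\eta_k^{\alpha-1})$, which is summable by Lemma 4. An endless loop has finite length by (21). So the iterates converge. Since $\omega\to0$ along the iterates named in Step 2, Lemma 3 identifies the limit and its multiplier. This proves (i).

*Step 4: the penalty is bounded.* From now on $\alpha=2$ and $\tau>0$. Suppose that there are infinitely many raises, so $\rho=\rho_{k-1}\to\infty$. By (9), (20) and (21),

$$\sqrt\rho\,\eta_k=\|\Lambda^k-\Lambda^{k-1}\|\le g^k+g^{k-1}+C\|U^k-U^{k-1}\|\le C(\eta_k+\eta_{k-1}).$$

For large $k$ this gives $\|D^k\|\le C\rho^{-1/2}\|D^{k-1}\|$, so (4) holds.

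Similarly, comparing (9) at a nonfinal $U_j$ and at $U^k$ gives $\rho\|D^k-D_j\|\le C(g_j+\eta_k)$. By (19), $\rho\|D_j\|\le C\sqrt\rho\,g_j$. Hence

$$\sqrt\rho\,\eta_k\le C\sqrt\rho\,g_j+C\eta_k.$$

For large $k$ this gives $\|D^k\|\le C\rho^{-1/2}g_j$, so (16) holds too. There are then no further raises, a contradiction.

After discarding finitely many more steps, $\rho$ is constant and every test in Step 3 of the algorithm succeeds. By (4) and (21), the total length remaining after $U^k$ is at most

$$C\sum_{l\ge k}\eta_l\le C\eta_k\le C\tau^k. \tag{22}$$

The multiplier update gives the same bound for $\|\Lambda^k-\Lambda^*\|$.

*Step 5: counting inner steps.* Let $\gamma>0$. By (18) and (20), a nonfinal step with $g_j\ge\gamma$ satisfies

$$a_{j-1}-a_j\ge cg_j^2\ge c'(|a_j|+\gamma^2).$$

It therefore lowers $\psi(a)=\int_0^a(\gamma^2+|u|)^{-1}du$ by at least $c'/(1+c')$. No step within a loop increases $\psi$. So the number of such steps in one loop is at most

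$$C\log\big(1+\max\{|a_0|,|a_m|\}/\gamma^2\big). \tag{23}$$

For small $\varepsilon$, let $t(\varepsilon)$ be the first retained step with $\omega\le\varepsilon$. By (19) and (22), it lies within the first $O(\log(1/\varepsilon))$ loops. All earlier retained nonfinal steps have $g_j\ge c\varepsilon$. By (23), each loop contributes $O(\log(1/\varepsilon))$ of them. Thus $t(\varepsilon)=O(\log^2(1/\varepsilon))$. Together with (8) and (R1), this proves (ii).

Now assume the safeguard. A retained loop $k$ completed before $t(\varepsilon)$ has $\|D^k\|\ge c\varepsilon$. By (16), we may take $\gamma=\|D^k\|$ in (23). Since $\|D^{k-1}\|_\infty/\|D^k\|_\infty\ge1/\tau>1$, the loop has at most

$$1+C\log\Big(1+C\frac{\|D^{k-1}\|^2}{\|D^k\|^2}\Big)\le C\log\frac{\|D^{k-1}\|_\infty}{\|D^k\|_\infty}$$

steps. These bounds telescope to $O(\log(1/\varepsilon))$. The loop containing $t(\varepsilon)$ contributes at most the same order. Hence $t(\varepsilon)=O(\log(1/\varepsilon))$.

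If step $t(\varepsilon)$ is final, the remaining length is at most $C\eta_k\le C\varepsilon$ by (22). If it is nonfinal, (21), (22) and (16) bound the remaining length by $C(g_j+\eta_k)\le Cg_j\le C\varepsilon$. So every iterate after $O(\log(1/\varepsilon))$ steps is within $C\varepsilon$ of $U^*$. This proves (iii). ■

## 4 Examples

### 4.1 Exact Subproblem Solutions

Convergence of the factors cannot be added to Theorem 5, even for regular data.

**Proposition 13** *Let $A\ge0$, and suppose that (1) has a global minimizer $\bar X$ with $\nabla f(\bar X)\ne0$. If Step 1 always returns a global minimizer of the subproblem, then $\rho_k\to\infty$ and $\|U^k-U^{k-1}\|\ge c$ for all $k\ge2$.*

**Proof.** Let $f^*$ be the optimal value of (1). By (8) with $g=0$, the optimal value of subproblem $k$ is at least $f^*-C\|\Lambda^k-\Lambda^{k-1}\|^2/\rho_{k-1}$. For any global minimizer $\bar Y$ of (1), one gradient step in $X$ from $(\bar Y,\bar Y)$ shows that this value is at most $f^*-c\|\Lambda^{k-1}+\frac12\nabla f(\bar Y)\|^2/\rho_{k-1}$. Hence

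$$\|\Lambda^{k-1}+\tfrac12\nabla f(\bar Y)\|\le C\|\Lambda^k-\Lambda^{k-1}\|. \tag{24}$$

The columns of $\nabla f(\bar X)\ge0$ are not all equal. Otherwise some row would be entirely positive. The same row of $\bar X$ would vanish, and $A\ge0$ would make that row of the gradient nonpositive.

Permuting the columns of $\bar X$ therefore gives a global minimizer with a different gradient. Applying (24) to both yields $\rho_{k-1}\|D^k\|=\|\Lambda^k-\Lambda^{k-1}\|\ge c$. Since $D^k\to0$, the penalty diverges. The bound on $\|U^k-U^{k-1}\|$ follows from (9). ■

For an instance, take $r=2$ and

$$A_0=\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix},$$

whose eigenvalues are $2+\sqrt2$, $2$ and $2-\sqrt2$. If $\nabla f(X)=0$, then $Z=XX^\top$ satisfies $A_0Z=Z^2$. So $Z$ is a sum of at most two terms of the spectral decomposition of $A_0$. The two leading terms give $Z_{13}=-(2-\sqrt2)/4<0$, which is impossible for $X\ge0$. Every other choice gives $f\ge2$. However, the columns $\sqrt{3/2}\,(1,1,0)^\top$ and $\sqrt2\,(0,0,1)^\top$ give $f=3/2$.

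Thus no global minimizer has zero gradient. By compactness, this persists for all $A$ near $A_0$. By Theorem 6, these include regular positive matrices with the same diagonal.

### 4.2 One More Prescribed Entry

Theorem 6 can fail if one off-diagonal entry is prescribed together with the diagonal. Let $r=3$ and

$$A=\begin{pmatrix}1&0&a\\0&1&b\\a&b&1\end{pmatrix},\qquad a,b>0,\quad a^2+b^2<1.$$

For small $t\ge0$, put $y_1=(\sqrt{1-t^2},0,t)$ and $y_2=(0,\sqrt{1-t^2},t)$. The implicit function theorem gives a positive unit vector $y_3$ near $(a,b,\sqrt{1-a^2-b^2})$ with $\langle y_1,y_3\rangle=a$ and $\langle y_2,y_3\rangle=b$.

Let $Y(t)$ have these three rows. Then $Y(t)Y(t)^\top-A$ equals $t^2$ in positions $(1,2)$ and $(2,1)$, and vanishes elsewhere. Hence

$$f(Y(t))=t^4,\qquad\|\operatorname{grad}f(Y(t))\|=2\sqrt2\,t^3.$$

Since $f(\Omega)$ is finite and contains $0$, property (R2) fails. Stationary points near $Y(0)$ factor $A$ exactly, so $\operatorname{dist}(Y(t),\Omega)\ge ct^2$, and (R1) fails too. This happens for every admissible pair $(a,b)$.

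## 5 Conclusion

The convergence theorem for AALM needs no boundedness assumption. For nonnegative data with any prescribed diagonal and generic off-diagonal entries, SymNMF satisfies a global error bound. On such data, warm-started PAM with a relative stopping rule and $\tau>0$ gives a bounded penalty and a linear outer rate. With the safeguard (16), the rate is linear in the total number of inner steps. The constants are not explicit, and the limit is only shown to be stationary. Graphs with prescribed missing edges are not covered by the rate results, and Section 4.2 shows that the error bound needs further hypotheses there.
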